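\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{The Power of a Second Upload: A Sharp Threshold for\\ the Dequantization of Quantum Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
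\maketitle

\begin{abstract}
Parameterized quantum circuits are widely used as function approximators, for example in quantum Q-learning. Recent work dequantizes this method when the unknown Bellman targets are aligned with a chosen kernel. We ask when the data-encoding strategy alone guarantees a classical surrogate, and find a sharp threshold in the number $N$ of times each continuous feature is uploaded. Our starting point is an exact read-out law: with $N$ uses of each of $n$ rotation gates, the sum of the cosines of their angles can be estimated to within $\Theta(n^{1/(N+1)})$, and no circuit does better. From two uploads on, this error is far below the fluctuations of the sum. As a result, two layers of any nontrivial Hamiltonian encoding can digitize $d$ uniformly random features and run an arbitrary computation on $d^{\Omega(1)}$ of the resulting bits. Under a standard hardness assumption this gives a $2^{d^{\Omega(1)}}$ quantum advantage in the uniform generative model. Conversely, every one-upload circuit, of any depth and width, is close to a matrix product state of quasi-polynomial bond dimension. Given a simulator, this yields a quasi-polynomial relative-to-best dequantization for every environment with a fixed discount factor. The two sides of the threshold contain models with identical frequency sets, and hence identical kernels.
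\end{abstract}

\section{Introduction}

Variational quantum algorithms train a parameterized quantum circuit (PQC) in the way one would train a neural network, and are among the most studied proposals for quantum machine learning (QML)~\cite{Cerezo}. It is still unclear which features of a PQC can give it an advantage on classical data. One way to find out is \textit{dequantization}. In the \textit{simulation-based} approach one evaluates the circuit classically, as in Ref.~\cite{Angrisani}. In the \textit{surrogate-based} approach one replaces it with a classical model class that can express the same functions~\cite{Schreiber,Landman,Sweke,Shin,Masot}.

In reinforcement learning (RL), PQCs serve as models for the action-value function, a method known as quantum Q-learning~\cite{ChenRL,Skolik}. Provable advantages are known in artificial environments whose states are bit strings~\cite{Jerbi,Skolik}, following Ref.~\cite{LAT}. In applications, however, states are often real vectors whose entries are loaded as rotation angles, possibly several times~\cite{Perez}. For such models, Rodriguez-Grasa, Jerbi, Sanz and Sweke~\cite{RJSS} showed that kernelized Fitted Q-Iteration matches the best PQC under a list of sufficient conditions. The decisive one is that every Bellman target is \textit{aligned} with the kernel. As they point out, this depends on the environment and cannot be checked in advance.

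In this work we determine when no such condition is needed. The answer depends on the number $N$ of uploads of each feature, which is called $N_{\max}$ in Ref.~\cite{RJSS}. Specifically, we prove the following.
\begin{enumerate}
\item \textbf{A read-out law (Theorem~\ref{thm:readout}).} For every fixed $N$, the optimal error for estimating $\sum_{j\le n}\cos x_j$ from $N$ uses of each Pauli rotation by $x_j$ has order $n^{1/(N+1)}$. The upper bound holds for every input. The lower bound holds for random inputs, and for circuits of any size and gate order.
\item \textbf{Two uploads are universal (Theorem~\ref{thm:two}).} Two encoding layers extract $d^{\Omega(1)}$ reproducible bits from $d$ uniformly random features. Such models have no small classical surrogates of any kind.
\item \textbf{One upload is not (Theorem~\ref{thm:one}).} For any fixed encoding Hamiltonian, every one-upload model is $\epsilon$-close to a matrix product state (MPS) of bond dimension $(d/\epsilon)^{O(\log d)}$, whatever the other gates are.
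\end{enumerate}
Together, these give a threshold for the dequantization of quantum Q-learning (Theorem~\ref{thm:rl}). The three results do not refer to an environment, and so apply equally to supervised learning.

We note that the usual Fourier analysis cannot see this threshold. Repeating an encoding gate in parallel or in sequence gives the same frequency set~\cite{SSM}, yet two parallel copies count as a single upload of a larger Hamiltonian. Parallel and sequential strategies also perform equally well in the estimation of a single phase~\cite{GLM}. Nonlinear functions of many phases have been studied for a fixed number of sensors and long sensing times~\cite{Qian}, whereas we fix the number of uses and let the number of phases grow.

The closest prior results on the positive side are those of Huang, Chen and Preskill~\cite{HCP} and of Chen et al.~\cite{ChenProd}. They give low-degree approximations for an arbitrary channel acting on random \textit{product states}, which covers circuits that begin with a single-qubit encoding layer. Low degree fails once a trainable gate precedes the encoding, since a GHZ state yields $\cos(x_1+\dots+x_d)$. Shin, Teo and Jeong~\cite{Shin} wrote general PQC models as MPSs, and found numerically that the normalized coefficient tensors of deep circuits are highly entangled. This is consistent with our bound, which concerns additive error.

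Sections~\ref{sec:deq}--\ref{sec:pqc} introduce dequantization, RL and PQC models, and Section~\ref{sec:question} states our question. Section~\ref{sec:bounds} presents the three structural results, and Section~\ref{sec:threshold} their consequences for quantum Q-learning. Full proofs are in the appendices.

\section{Dequantization of Variational Quantum Machine Learning}\label{sec:deq}

As in Ref.~\cite{RJSS}, a classical party Alice and a quantum party Bob agree on a loss $\cL$, and Bob optimizes over a model class $\mathcal{M}_q$.

\begin{definition}[Relative-to-best dequantization~\cite{RJSS}]
Alice has a relative-to-best dequantization if, with high probability, she outputs a hypothesis $h$ with $\cL(h)\le\inf_{h'\in\mathcal{M}_q}\cL(h')+\epsilon$.
\end{definition}

A hypothesis is a stand-alone object. Once trained, it is evaluated without access to the environment or to a quantum computer. In this language, our contribution to dequantization is the following:
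\begin{center}
\textit{Given a simulator, quantum Q-learning with one upload can always be dequantized in quasi-polynomial time.\\ Under a standard hardness assumption, quantum Q-learning with two uploads cannot.}
\end{center}

\section{Reinforcement Learning Preliminaries}

We consider Markov decision processes (MDPs) with state space $[0,1]^d$ for $d\ge2$, a finite action set $\cA$, and a discount factor $\gamma\in(0,1)$ that we treat as a constant. Rewards are bounded by $1-\gamma$ in absolute value. The action-value function $Q^\pi(s,a)\in[-1,1]$ is the expected discounted return from playing $a$ in $s$ and then following the policy $\pi$. We write $Q^*=\sup_\pi Q^\pi$, and use the loss of Ref.~\cite{RJSS},
\begin{equation}
\cL(Q)=\E_{s,a}\,|Q(s,a)-Q^*(s,a)|.
\end{equation}
Here and below, expectations over states and actions, and norms of functions, refer to the uniform distribution. An MDP has \textit{transition density bound} $p_{\max}$ if every next-state distribution has density at most $p_{\max}$.

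\section{PQC Model Classes and Associated Surrogates}\label{sec:pqc}

Fix a Hermitian matrix $H$ which is not a multiple of the identity. Unless stated otherwise, constants may depend on $H$.

\begin{definition}[$N$-upload models]
An $N$-upload circuit prepares a state $\ket{\psi(s)}$ of a finite-dimensional system from $\ket0$. It uses arbitrary $s$-independent unitaries and, for each feature $j$, at most $N$ gates $e^{-is_jH}$, each acting on some subsystem. It is \textit{layered} if the encoding gates form $N$ layers, each of which encodes all features in parallel. An $N$-upload model is a function
\begin{equation}
f(s)=\bra{\psi(s)}O\ket{\psi(s)},\qquad O=O^\dagger,\quad\|O\|_\infty\le1.
\end{equation}
We call $Q$ an $N$-upload model if $Q(\cdot,a)$ is one for each action $a$.
\end{definition}

This includes the models of Ref.~\cite{RJSS} with encoding Hamiltonian $H$, and puts no constraint on how actions enter. When $N=1$, we number the features in the order in which they are uploaded.

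Our surrogates are matrix product states. A function is an \textit{MPS of bond dimension $\chi$} if it has the form $h(s)=A_1(s_1)\cdots A_d(s_d)$, where the matrices $A_j$ have at most $\chi$ rows and columns. Such a function has rank at most $\chi$ across each \textit{cut} between $(s_1,\dots,s_j)$ and $(s_{j+1},\dots,s_d)$.

\section{The Dequantization Question}\label{sec:question}

An $N$-upload model is a trigonometric polynomial with exponentially many frequencies, already for $N=1$. Its exact Fourier series is therefore not a useful surrogate, and the alignment condition of Ref.~\cite{RJSS} serves to select a small part of it. We would like to know when the circuit makes this selection by itself.

\begin{question}\label{q}
For which $N$ does every $N$-upload model have a small classical surrogate? For which $N$ does Alice have a relative-to-best dequantization of quantum Q-learning in every environment?
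\end{question}

One might expect a positive answer for every constant $N$. A bounded number of uses reveals each angle only to constant precision, so the circuit seems to have only noisy access to its input. We will see that this intuition is correct only for $N=1$.

\section{Complexity Bounds for PQC Models with $N$ Uploads}\label{sec:bounds}

\subsection{A Read-Out Law}

A circuit can learn a sum over features far more precisely than it could by measuring the terms separately.

\begin{theorem}[Read-out law]\label{thm:readout}
Let $\omega\neq0$ be a difference of two eigenvalues of $H$, and let $G(s)=\sum_{j=1}^n\cos(\omega s_j)$.
\begin{enumerate}
\item For all $n,N\ge1$ and $\eta\in(0,1/2]$, there is a layered $N$-upload circuit of size $\mathrm{poly}(n,N,\log(1/\eta))$ whose measurement outcome $Y$ satisfies, for every $s$,
\begin{equation}
\Pr\left[\,|Y-G(s)|>C\log(1/\eta)\,(n/\eta)^{1/(N+1)}\right]\le\eta .
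\end{equation}
Here $C$ is an absolute constant.
\item Let $H=\pi Z$, fix $N$, and let $s$ be uniform. No sequence of $N$-upload circuits with $n\to\infty$, of any size and gate order, has outcomes $Y$ for which $(Y-G(s))/n^{1/(N+1)}\to0$ in probability.
\end{enumerate}
\end{theorem}

\textbf{Proof sketch.} Full details are in Appendix~\ref{app:readout}.

\textit{Step 1: An unbiased truncation.} We want to imprint the phase $e^{ia\cos(\omega s_j)}$ on a pointer register with value $a\le\tau$. With $N$ uploads, only a window of $N+1$ frequencies is available. We use a superposition of shifted windows, reweighted so that the truncation is unbiased. With logistic weights on the shifts, the error per feature is $O(\tau^{N+1})$.

\textit{Step 2: Phase estimation.} We can therefore afford $\tau\approx n^{-1/(N+1)}$, and the pointer reveals $G$ to within $O(1/\tau)$.

\textit{Step 3: Optimality.} A better estimator would let us multiply the state by $e^{i\tau G}$, with $n\tau^{N+1}\gg1$, while staying in the window. For odd $N$ this is impossible. For even $N$, we construct a nested commutator which must both fix the state and change its phase. \qed

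\subsection{Two Uploads}

For uniform $s$, the sum $G$ fluctuates on the scale $\sqrt n$. Two uploads resolve it on the scale $n^{1/3}$, which is enough to turn it into a reliable bit.

\begin{theorem}[Two uploads are universal]\label{thm:two}
Let $k=\lfloor d^{1/10}\rfloor$. There is an explicit map $b:[0,1]^d\to\{0,1\}^k$, with $b(s)$ within total variation distance $O(d^{-1/3})$ of uniform, for which the following hold.
\begin{enumerate}
\item For every $g:\{0,1\}^k\to\{\pm1\}$ there is a layered two-upload model $f$ with
\begin{equation}
\E\,|f(s)-g(b(s))|=O(d^{-1/100}).
\end{equation}
The circuit has polynomial size if $g$ has bounded-error quantum circuits of polynomial size.
\item For every family of at most $2^{2^{k/2}}$ functions, some layered two-upload model is at $L^1$ distance at least $1-o(1)$ from all of them.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:two}. By the second part, any surrogate class that covers all two-upload models needs descriptions of $2^{d^{\Omega(1)}}$ bits, whether it consists of kernel models, tensor networks or neural networks.

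\subsection{One Upload}

Theorem~\ref{thm:readout} shows that one upload cannot resolve this particular sum. To rule out every other route to a complex function, we need a different argument.

\begin{theorem}[One-upload models have small surrogates]\label{thm:one}
There is $q=O(\log d)$, depending only on $H$ and $d$, such that for every one-upload model $f$ and every integer $\chi\geq1$, some MPS $h$ of bond dimension $\chi$ satisfies
\begin{equation}
\|f-h\|_2^2\le d\,(e/\chi)^{1/q}.
\end{equation}
In particular, bond dimension $(d/\epsilon)^{O(\log d)}$ suffices for error $\epsilon$.
\end{theorem}

\textbf{Proof sketch.} Full details are in Appendix~\ref{app:one}.

\textit{Step 1: Counting observable functions.} Consider the map from observables after $j$ uploads to functions of $s_1,\dots,s_j$. A high Schatten norm of this map controls the rank across the $j$th cut.

\textit{Step 2: An uncertainty relation.} If an upload makes the size of an observable vary by $t$ as $s_j$ varies, then it also shrinks that observable by $\Omega(t^2)$ on average. This step uses that the upload is a single Hamiltonian evolution.

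\textit{Step 3: The loss pays for the gain.} Consequently, each upload increases the Schatten norm by a factor of at most $1+e^{-\Omega(q)}$. \qed

\begin{remark}[Same kernels, different power]
Two sequential uploads of $H$ and one upload of $H\otimes I+I\otimes H$ generate the same frequencies, and hence the same PQC-inspired kernels in Ref.~\cite{RJSS}. The first encoding falls under Theorem~\ref{thm:two} and the second under Theorem~\ref{thm:one}. No criterion based only on the frequency set can therefore decide whether small surrogates exist.
\end{remark}

\section{A Threshold for Dequantization of Quantum Q-learning}\label{sec:threshold}

\subsection{Assumptions}

Each side of the threshold uses one assumption.

\begin{assumption}[Simulator access]\label{ass:sim}
During training, Alice can sample a reward and a next state at any pair $(s,a)$ of her choice.
\end{assumption}

\textbf{Justification:} This is the standard generative model~\cite{KMN}, available whenever the environment is a program that can be reset. It is stronger than the uniform samples of Ref.~\cite{RJSS}.

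\textbf{Role:} Theorem~\ref{thm:one} says that a surrogate exists, and chosen queries let Alice find it. We do not expect uniform samples to suffice. For $H=\pi Z$, one-upload models include $\cos(2\pi\langle v,s\rangle)$ for all $v\in\{0,1\}^d$, and finding $v$ from noisy uniform samples is a form of learning with errors~\cite{BLPRS}.

\begin{assumption}[Average-case hardness]\label{ass:hard}
There are $\alpha>0$ and functions $g_k:\{0,1\}^k\to\{\pm1\}$, computable in quantum polynomial time, such that for large $k$ no Boolean circuit of size $2^{k^\alpha}$ agrees with $g_k$ on more than $2/3$ of the inputs.
\end{assumption}

\textbf{Justification:} A hard-core bit of the discrete logarithm has this property if that problem requires subexponentially large classical circuits~\cite{BM,Shor}.

\textbf{Role:} It ensures that Bob's circuit has polynomial size. If his size is unrestricted, one can take a random $g_k$ and no assumption is needed.

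\subsection{The Dequantization Algorithm}

Sparse sampling~\cite{KMN} uses the simulator to produce, for any $(s,a)$, a random estimate $Y_a(s)\in[-1,1]$ with $\E|Y_a(s)-Q^*(s,a)|\le\epsilon$, in time $(|\cA|/\epsilon)^{O(\log(1/\epsilon))}$. Alice compresses these estimates into a stand-alone function using Algorithm~\ref{alg}. The subroutine $\mathsf{Sketch}(g,\chi)$, given in Lemma~\ref{lem:sketch}, returns an MPS that has nearly the same correlation as $g$ with every discretized MPS of bond dimension $\chi$. We use unit-cost real arithmetic.

\begin{algorithm}[h]
\caption{MPS subgradient descent}\label{alg}
\begin{algorithmic}[1]
\State Let $\chi$ be given by Theorem~\ref{thm:one} for error $\epsilon^2$, and let $\chi'\ge\chi$ bound the output bond dimension of $\mathsf{Sketch}(\cdot,\chi)$
\For{$a\in\cA$}
\State $h_0\gets0$
\For{$t=0,\dots,\lceil\epsilon^{-2}\rceil-1$}
\State $\tilde g_t\gets\mathsf{Sketch}(g_t,\chi')$, where $g_t(s)=\E[\sgn(h_t(s)-Y_a(s))\mid s]$
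\State $h_{t+1}\gets\mathsf{Sketch}(u_t,\chi)$, where $u_t$ is $h_t-\epsilon\tilde g_t$ clipped to $[-1,1]$
\EndFor
\State $\hat Q(\cdot,a)\gets$ the average of $h_0,\dots,h_{\lceil\epsilon^{-2}\rceil-1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The Threshold}

We can now complete the answer to Question~\ref{q}. The proof is in Appendix~\ref{app:rl}.

\begin{theorem}[Dequantization threshold]\label{thm:rl}
Fix $H$ and $\gamma$.
\begin{enumerate}
\item \textbf{One upload.} Let $\epsilon,\delta\in(0,1/2]$. Under Assumption~\ref{ass:sim}, in every MDP, Alice outputs with probability at least $1-\delta$ a function $\hat Q$ with
\begin{equation}
\cL(\hat Q)\le\inf_{\text{one-upload }Q}\cL(Q)+\epsilon,
\end{equation}
using $(d|\cA|/\epsilon)^{O(\log(d/\epsilon))}\log(1/\delta)$ time and queries. Under a transition density bound $p_{\max}$, the greedy policy $\pi$ satisfies $\cL(Q^\pi)\le\frac{\gamma|\cA|p_{\max}}{1-\gamma}\cL(\hat Q)$.
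\item \textbf{Two uploads.} Under Assumption~\ref{ass:hard}, there are MDPs with two actions and $p_{\max}=1$ in which $Q^*$ is a layered two-upload model of polynomial size. From uniform samples, and in polynomial time, Bob finds a policy of loss $o(1)$ with probability $1-o(1)$. For large $d$, every function $\hat Q$ and every policy $\pi$ computed by a classical circuit of size $2^{d^{\alpha/20}}$ satisfy
\begin{equation}
\cL(\hat Q)\ge(1-\gamma)/4,\qquad\cL(Q^\pi)\ge\gamma/2 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}[On the relation to Ref.~\cite{RJSS}]
The MDPs in the second part satisfy the sampling, bounded density and Bellman closure conditions of Ref.~\cite{RJSS} exactly. The alignment condition therefore cannot be removed from that result, by any classical algorithm, even for $N_{\max}=2$. The first part needs neither alignment nor closure, at the price of chosen queries and quasi-polynomial time.
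\end{remark}

\begin{remark}[Scope]
Our results concern raw continuous features. They do not restrict a model that first digitizes its input classically. The read-out circuit assumes noiseless encoding gates, and the hard environments are artificial, as in earlier separations. We have not optimized the exponent $1/10$. It remains open whether a constant number of uploads can force classical surrogates of size $2^{\Omega(d)}$.
\end{remark}

\appendix

\section{Proof of Theorem~\ref{thm:readout}}\label{app:readout}

Write $x_j=\omega s_j$ and $z=e^{ix}$. For real $a$, the Jacobi--Anger expansion reads
\begin{equation}\label{eq:JA}
e^{ia\cos x}=\sum_{m\in\mathbb Z}e_m(a)z^m,\qquad e_m(a)=i^{|m|}J_{|m|}(a),\qquad|e_m(a)|\le\frac{|a/2|^{|m|}}{|m|!},
\end{equation}
and $e_m(a)\sim(ia/2)^{|m|}/|m|!$ as $a\to0$. A \textit{unit polynomial} is a vector-valued polynomial that has norm one whenever all its variables lie on the unit circle.

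\subsection{The Upper Bound}

The first lemma is a standard factorization, familiar from quantum signal processing~\cite{MW}.

\begin{lemma}\label{lem:peel}
Every unit polynomial $\psi(z)=\sum_{\ell=0}^Nu_\ell z^\ell$ can be prepared with $N$ uses of $e^{-isH}$, up to a global phase that does not depend on $\psi$.
\end{lemma}

\begin{proof}
Let $N\ge1$. The coefficient of $z^N$ in $\|\psi(z)\|^2$ shows that $u_0\perp u_N$. Let $\Pi$ project onto the span of $u_N$. Then $(I-\Pi+z^{-1}\Pi)\psi$ is a unit polynomial of degree at most $N-1$. By induction, it suffices to implement $I-\Pi+z\Pi$ with one upload. Let $\lambda$ and $\lambda-\omega$ be eigenvalues of $H$. Controlled on $\Pi$, prepare an ancilla in an eigenvector for one or the other, apply $e^{-isH}$, and undo the preparation. The global phase is $e^{-is\lambda}$.
\end{proof}

The next lemma is the core of the construction. It is a coherent version of unbiased random truncation, a device from Monte Carlo estimation~\cite{RG}.

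\begin{lemma}\label{lem:trunc}
For $\tau\in(0,1)$ there are unit polynomials $\phi$ and $\psi_a$, $a\in[0,\tau]$, of degree at most $N$ and with values in $\mathbb C^{N+2}$, such that for all $x$,
\begin{equation}
\left|\langle\phi(z)|\psi_a(z)\rangle-e^{ia\cos x}\right|\le3\tau^{N+1}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\kappa=\tau^{N+1}$ and $W_0=1$, and let
\begin{equation}
W_m=\frac1{1+\tau^{N+1-2m}},\qquad m=1,\dots,N.
\end{equation}
These numbers decrease with $m$, so there is a random variable $L\in\{0,\dots,N\}$ with $\Pr[L\ge m]=W_m$. Write $p_\ell=\Pr[L=\ell]$. Since $W_m+W_{N+1-m}=1$ for $1\le m\le N$, we have $\Pr[0\le L+m\le N]=W_{|m|}$ whenever $|m|\le N$. Define
\begin{equation}
E_\ell(z)=\sum_{m=-\ell}^{N-\ell}\frac{e_m(a)}{W_{|m|}}z^m,\qquad
\phi=\sum_{\ell=0}^N\sqrt{p_\ell}\,z^\ell\ket\ell,\qquad
v=\sum_{\ell=0}^N\sqrt{p_\ell}\,z^\ell E_\ell(z)\ket\ell .
\end{equation}
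Both vectors are polynomials of degree at most $N$. We have $\langle\phi|v\rangle=\E_LE_L=\sum_{|m|\le N}e_m(a)z^m$, so \eqref{eq:JA} gives
\begin{equation}\label{eq:bias}
|\langle\phi|v\rangle-e^{ia\cos x}|\le2\kappa\sum_{m\ge2}\frac{2^{-m}}{m!}\le0.3\,\kappa .
\end{equation}
By the triangle inequality, the standard deviation of $E_L(z)$ is at most
\begin{equation}
\sum_{0<|m|\le N}|e_m(a)|\sqrt{W_{|m|}^{-1}-1}\le2\sum_{m\ge1}\frac{(\tau/2)^m}{m!}\,\tau^{(N+1)/2-m}\le1.3\sqrt\kappa .
\end{equation}
Hence $\|v\|^2=\E_L|E_L|^2\le(1+0.3\kappa)^2+1.7\kappa\le(1+2\kappa)^2$. By the Fej\'er--Riesz theorem, $1-\|v\|^2/(1+2\kappa)^2=|h(z)|^2$ for a polynomial $h$ of degree at most $N$. Set $\psi_a=v/(1+2\kappa)+h(z)\ket{N+1}$. The claim follows from \eqref{eq:bias}.
\end{proof}

Choose $\tau=(\eta/24n)^{1/(N+1)}$. The $n$ numbers $e^{-ia\cos x_j}\langle\phi(z_j)|\psi_a(z_j)\rangle$ lie in the unit disc, so their product is within $3n\tau^{N+1}$ of one. Therefore
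\begin{equation}\label{eq:close}
\Big\|\bigotimes_j\psi_a(z_j)-e^{iaG}\bigotimes_j\phi(z_j)\Big\|^2\le6n\tau^{N+1}=\eta/4 .
\end{equation}

Let $M$ be the least power of two with $M\ge\max(n,4)$. Prepare $R$ pointer registers, each in the uniform superposition over $l_r\in\{0,\dots,M-1\}$, and let $a=\tau\sum_rl_r/(RM)$. Controlled on $a$, which takes at most $RM$ values, prepare $\bigotimes_j\psi_a(z_j)$. By Lemma~\ref{lem:peel}, this takes $N$ parallel encoding layers.

By \eqref{eq:close}, the result is within distance $\sqrt\eta/2$ of a product state in which every pointer is $M^{-1/2}\sum_le^{il\theta}\ket l$, where $\theta=\tau G/(RM)\in[-1,1]$. In that state, a Fourier measurement of one pointer returns $\theta$ to within $2\pi/M$ with probability at least $8/\pi^2$~\cite{BHMT}. The median $\hat\theta$ of $R=O(\log(1/\eta))$ such estimates fails with probability at most $\eta/4$. In the true state, it fails with probability at most $(\sqrt\eta/2+\sqrt\eta/2)^2=\eta$. On success, $Y=RM\hat\theta/\tau$ is within $2\pi R/\tau$ of $G$. This proves the first part.

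\subsection{The Lower Bound}

Now the $x_j=2\pi s_j$ are uniform on the circle $\mathbb T$. Up to a global phase, the final state $\psi$ is a unit polynomial of degree at most $N$ in each $z_j$. We use nothing else about the circuit. We may assume that $Y$ is the outcome of measuring an observable $\hat Y$.

Regard $\psi$ as a unit vector in the tensor product of $L^2(\mathbb T)^{\otimes n}$ and the circuit's Hilbert space. On $L^2(\mathbb T)$, write $\ket\ell=z^\ell$, and let $P$ project onto $\ket0,\dots,\ket N$.

Suppose that the claim fails. Then we can choose $\tau=\tau_n\to0$ such that
\begin{equation}
n\tau^{N+1}\to\infty,\qquad\tau(Y-G)\to0\ \text{in probability}.
\end{equation}
For real $t$, let $\psi_t=e^{it\hat Y}\psi$. This is again a unit polynomial of degree at most $N$ in each variable. Let $V$ denote multiplication by $e^{i\tau\cos x}$. Then
\begin{equation}\label{eq:shift}
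\|V^{\otimes n}\psi_t-\psi_{t+\tau}\|^2=\E|e^{i\tau G}-e^{i\tau Y}|^2=o(1).
\end{equation}
This and all later estimates are uniform in $t$.

\textit{Step 1: Few frequencies are near the edge of the window.} Let $K=PVP$ and $\delta(\ell)=\min(\ell+1,N+1-\ell)$. We claim that there is $c=c(N)>0$ such that, for small $\tau$ and all $u$ in the range of $P$,
\begin{equation}\label{eq:leak}
\|u\|^2-\|K^{N+1}u\|^2\ge c\sum_{\ell=0}^N\tau^{2\delta(\ell)}|u_\ell|^2 .
\end{equation}
The left side equals $\sum_{r=0}^N\varepsilon_r^2$, where $\varepsilon_r=\|(I-P)VK^ru\|$. For $1\le r\le N+1$, telescoping gives
\[
\|(I-P)V^ru\|\le\|V^ru-K^ru\|\le\varepsilon_0+\dots+\varepsilon_N .
\]
The coefficient of $z^{N+1}$ in $V^ru$ is $\sum_{m=1}^{N+1}e_m(r\tau)u_{N+1-m}$. As $\tau\to0$, the matrix $(\tau^{-m}e_m(r\tau))_{r,m=1}^{N+1}$ converges to $((ir/2)^m/m!)_{r,m}$, which is a rescaled Vandermonde matrix and so is invertible. Hence $\sum_m\tau^{2m}|u_{N+1-m}|^2=O(\sum_r\varepsilon_r^2)$. The coefficient of $z^{-1}$ gives the same bound for $\sum_m\tau^{2m}|u_{m-1}|^2$, and \eqref{eq:leak} follows.

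Since $P^{\otimes n}\psi_t=\psi_t$, \eqref{eq:shift} implies $\|(K^{N+1})^{\otimes n}\psi_t\|\to1$. Let $\ell_1,\dots,\ell_n$ be the outcomes of measuring $\psi_t$ in the basis $\{\ket\ell\}$. Inequalities between positive operators are preserved by tensor powers, so \eqref{eq:leak} yields $\E\prod_j(1-c\tau^{2\delta(\ell_j)})\to1$. Thus
\begin{equation}\label{eq:occ}
\sum_j\tau^{2\delta(\ell_j)}\to0\quad\text{in probability}.
\end{equation}
If $N$ is odd, then $2\delta(\ell)\le N+1$ for all $\ell$, and \eqref{eq:occ} contradicts $n\tau^{N+1}\to\infty$. From now on let $N$ be even. Then $2\delta(\ell)\le N$ unless $\ell=N/2$, so that in probability
\begin{equation}\label{eq:occ2}
\tfrac1n\#\{j:\ell_j\ne N/2\}\to0,\qquad\tau^2\,\#\{j:\ell_j\in\{0,N\}\}\to0 .
\end{equation}

\textit{Step 2: Normalization gives a second symmetry.} Let $X=\ket0\bra N+\ket N\bra0=2P\cos(Nx)P$. Measure $X$ on every factor of $\psi_t$, with outcomes $\nu_j\in\{0,\pm1\}$. As $\psi_t$ is a unit polynomial,
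\begin{equation}
\E\prod_j(1\pm\tau\nu_j)=\E_x\Big[\|\psi_t(x)\|^2\prod_j(1\pm2\tau\cos Nx_j)\Big]=1 .
\end{equation}
For $\tau\le1/2$, the product on the left is at least $\exp(\pm\tau\sum_j\nu_j-\tau^2\sum_j\nu_j^2)$. Since $X^2$ projects onto $\ket0$ and $\ket N$, \eqref{eq:occ2} gives $\tau^2\sum_j\nu_j^2\to0$ in probability. By Markov's inequality, $\tau\sum_j\nu_j$ is therefore bounded in probability.

Fix a small constant $\zeta>0$, and put $\beta=\zeta/(n\tau^N)$ and $w_0=e^{i\beta X}$. Since $\beta=o(\tau)$, we obtain
\begin{equation}\label{eq:fix}
\|w_0^{\otimes n}\psi_t-\psi_t\|=o(1).
\end{equation}

\textit{Step 3: A nested commutator.} Define $w_{r+1}=V^\dagger w_rVw_r^\dagger$. By \eqref{eq:shift} and induction, \eqref{eq:fix} holds for each of $w_1,\dots,w_N$. In particular,
\begin{equation}\label{eq:one}
\bra\psi w_N^{\otimes n}\ket\psi=1+o(1).
\end{equation}
On the other hand, let $C_0=X$ and $C_{r+1}=-i[\cos x,C_r]$. The identity $w_{r+1}-I=(V^\dagger w_rV-w_r)w_r^\dagger$ shows by induction that $w_r=I+i\beta\tau^r(C_r+o(1))$ in operator norm. Thus $w_N=I+i(\zeta/n)(C_N+o(1))$, and
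\begin{equation}
w_N^{\otimes n}=I+\frac{i\zeta}n\sum_jC_N^{(j)}+O(\zeta^2)+o(1),
\end{equation}
where $C_N^{(j)}$ acts on factor $j$. By \eqref{eq:occ2}, the average one-factor reduced state of $\psi$ converges to the pure state $\ket{N/2}$. The operator $C_N$ is the $N$th derivative of $e^{-it\cos x}Xe^{it\cos x}$ at $t=0$, so
\begin{equation}
c_N:=\bra{N/2}C_N\ket{N/2}=\frac{d^N}{dt^N}\,2J_{N/2}(t)^2\Big|_{t=0}=2^{1-N}\binom N{N/2}>0 .
\end{equation}
Hence $\bra\psi w_N^{\otimes n}\ket\psi=1+i\zeta c_N+O(\zeta^2)+o(1)$. For small $\zeta$ this contradicts \eqref{eq:one}. \qed

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

Form $k$ disjoint blocks of $n=\lfloor d/k\rfloor$ features, and upload any remaining features onto idle registers. Let $G_i$ be the sum of $\cos(\omega s_j)$ over block $i$, and let $b_i(s)=1$ exactly when $G_i>\E G_i$. The summands are independent and bounded, and have a fixed positive variance. By the Berry--Esseen theorem, the independent bits $b_i$ have bias $O(n^{-1/2})$. The total variation distance from uniform is therefore $O(kn^{-1/2})=O(d^{-1/3})$.

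Run the circuit of Theorem~\ref{thm:readout} on all blocks in parallel, with $N=2$ and $\eta=d^{-0.11}$, deferring the measurements. Let $\hat b_i=1$ exactly when $Y_i>\E G_i$, and put $\Delta=C\log(1/\eta)(n/\eta)^{1/3}$. Using Berry--Esseen again,
\begin{equation}
\Pr[\hat b_i\ne b_i]\le\eta+\Pr[\,|G_i-\E G_i|\le\Delta\,]\le\eta+O\big(\eta^{-1/3}n^{-1/6}\log d\big)=O(d^{-0.11}).
\end{equation}
So $\hat b=b$ except with probability $O(d^{-1/100})$. Compute $g(\hat b)$ into an output qubit with error probability at most $1/d$, and let $O$ be $Z$ on this qubit. This proves the first part.

For the second part, we may clip each function $h$ of the family to $[-1,1]$, as this cannot increase its distance from a model. Then $\E|g(b)-h|=1-\sum_ug(u)c_u$, where $c_u=\E[h\,\mathbf 1_{b=u}]$. For large $d$ we have $|c_u|\le\Pr[b=u]\le2^{1-k}$, and so $\sum_uc_u^2\le2^{1-k}$. For uniformly random $g$, Hoeffding's inequality gives
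\[
\Pr\Big[\sum_ug(u)c_u>2^{-k/8}\Big]\le\exp(-2^{3k/4}/4).
\]
By a union bound, some $g$ avoids this event for every $h$ in the family. Apply the first part to this $g$. \qed

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

\subsection{An Uncertainty Relation for One Upload}

For a Hermitian $O$ and $\rho\succeq0$, let $F(\rho)=\Tr[\rho^{1/2}O\rho^{1/2}O]$. This function is nonnegative and homogeneous of degree one, and it is concave by the Wigner--Yanase theorem~\cite{WY}. It is therefore also monotone. In this subsection, $\|\cdot\|_2$ is the Hilbert--Schmidt norm, and $H$ acts on a subsystem of an arbitrary finite-dimensional system.

\begin{lemma}\label{lem:unc}
There is $C\ge1$, depending only on $H$, with the following property. Let $\rho\succ0$, let $\rho_x=e^{-ixH}\rho e^{ixH}$, and let $\rho'=\E\rho_x$ for $x$ uniform on $[0,1]$. Then $D:=F(\rho')-\E F(\rho_x)\ge0$, and for all $x$,
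\begin{equation}
|F(\rho_x)-F(\rho')|\le C\sqrt{F(\rho')\,D}.
\end{equation}
\end{lemma}

\begin{proof}
Concavity gives $D\ge0$. Let $H$ have $m$ distinct eigenvalues, with spectral projectors $P_\lambda$, and set $P_\lambda=0$ if $\lambda$ is not an eigenvalue. Let $\Omega$ be the set of eigenvalue differences. For a trigonometric polynomial $u(x)$ with real frequencies, let $\M u$ be its constant coefficient, that is, its mean over the real line. Write $[u]_\omega=\M(e^{i\omega x}u)$. Define
\[
\bar\rho=\M\rho_x=\sum_\lambda P_\lambda\rho P_\lambda,\qquad\bar D=F(\bar\rho)-\M F(\rho_x).
\]

\textit{Step 1: Passing to the mean $\M$.} Distinct exponentials are linearly independent on $[0,1]$. So there is $c=c(H)>0$ with $\E|u|^2\ge c\,\M|u|^2$ for all $u$ with frequencies in $\Omega$. The entries of $\rho_x^{1/2}$ have this form. Applying the inequality to the vectors $\rho_x^{1/2}v$ gives $\rho'\succeq c\bar\rho$, and hence $F(\bar\rho)\le F(\rho')/c$.

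Let $Z$ be the gradient of $F$ at $\rho'$. By concavity and homogeneity, $F(\sigma)\le\Tr[Z\sigma]$ for all $\sigma\succeq0$, with equality at $\rho'$. The quadratic form $\mathcal Q(S)=\Tr[ZS^2]-\Tr[SOSO]$ on Hermitian matrices is thus nonnegative near $(\rho')^{1/2}$ and vanishes there. It is therefore positive semidefinite, and so is a sum of squares of linear functionals. Consequently,
\[
D=\E\mathcal Q(\rho_x^{1/2})\ge c\,\M\mathcal Q(\rho_x^{1/2})=c\,\big(\Tr[Z\bar\rho]-\M F(\rho_x)\big)\ge c\bar D .
\]
The trigonometric polynomial $F(\rho_x)$ has at most $m^4$ frequencies, and $D\le\sqrt{F(\rho')D}$. It now suffices to normalize $F(\bar\rho)=1$ and to prove, for each $\omega\ne0$, that
\begin{equation}\label{eq:goal}
|[F(\rho_x)]_\omega|=O_m(\bar D^{1/2}).
\end{equation}

\textit{Step 2: An approximate intertwining relation.} We use an analytic family on a strip, as in work on recoverability~\cite{JRSWW}. Put
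\[
X=\bar\rho^{1/4}O\bar\rho^{1/4},\qquad X_t=\bar\rho^{it}X\bar\rho^{-it},\qquad K=K_x=\rho_x^{1/2}\bar\rho^{-1/2},\qquad Y_x=\rho_x^{1/4}O\rho_x^{1/4}.
\]
For real $t$, $X_t$ is Hermitian and $\|X_t\|_2=1$. We also have $\M K^\dagger K=I$ and $\|Y_x\|_2^2=F(\rho_x)$. The pinching inequality $\rho_x\preceq m\bar\rho$ gives $\|K\|_\infty\le\sqrt m$ and $\|Y_x\|_2\le\sqrt m$.

The function $w\mapsto\rho_x^w\bar\rho^{-w}X\bar\rho^{w-1/2}\rho_x^{1/2-w}$ is entire, and bounded on $0\le\operatorname{Re}w\le1/2$. It equals $Y_x$ at $w=1/4$. At $w=1/2-it$ it equals $Y_x(t):=\rho_x^{-it}KX_t\rho_x^{it}$, and at $w=-it$ it equals $Y_x(t)^\dagger$. The Poisson formula for the strip gives
\[
Y_x=\int_{\mathbb R}\beta(t)\,\frac{Y_x(t)+Y_x(t)^\dagger}2\,dt,\qquad\beta(t)=\frac2{\cosh2\pi t},
\]
where $\beta$ is a probability density. Let $\varepsilon(t)^2=\M\|Y_x(t)-Y_x\|_2^2$. Expanding the square and using $\M\|Y_x(t)\|_2^2=1$, we find
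\begin{equation}\label{eq:eps}
\int\beta(t)\,\varepsilon(t)^2\,dt=1-\M F(\rho_x)=\bar D .
\end{equation}
Since $Y_x$ is Hermitian, for real $t$ we have
\begin{equation}\label{eq:inter}
\M\|KX_t-X_tK^\dagger\|_2=\M\|Y_x(t)-Y_x(t)^\dagger\|_2\le2\varepsilon(t).
\end{equation}

\textit{Step 3: Moving along the spectrum of $H$.} Fix $\omega\ne0$, and define the entire functions
\[
\varphi_\lambda(t)=[\Tr P_\lambda K^\dagger KX_t^2]_\omega,\qquad
u_\lambda(t)=[\Tr P_\lambda(K^\dagger X_t)^2]_\omega,\qquad
v_\lambda(t)=[\Tr P_\lambda(X_tK^\dagger)^2]_\omega .
\]
For real $t$ we have $\Tr K^\dagger KX_t^2=\|Y_x(t)\|_2^2\le m$. Hence
\begin{equation}\label{eq:start}
\Big|[F(\rho_x)]_\omega-\sum_\lambda\varphi_\lambda(t)\Big|\le2\sqrt m\,\varepsilon(t).
\end{equation}
Conjugation by $\bar\rho^{1/2}$ fixes $P_\lambda$, sends $K^\dagger$ to $K$, and sends $X_{t+i/2}$ to $X_t$. Therefore
\[
u_\lambda(t+i/2)=[\Tr P_\lambda(KX_t)^2]_\omega,\qquad v_\lambda(t+i/2)=[\Tr P_\lambda(X_tK)^2]_\omega .
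\]
Moreover, $K^\dagger K=\bar\rho^{-1/2}\rho_x\bar\rho^{-1/2}$ satisfies $[K^\dagger K]_\omega P_\lambda=P_{\lambda+\omega}[K^\dagger K]_\omega$. By cyclicity of the trace, $[\Tr P_\lambda X_t^2K^\dagger K]_\omega=\varphi_{\lambda+\omega}(t)$. Replacing $KX_t$ by $X_tK^\dagger$ once or twice, at the cost given by \eqref{eq:inter}, shows that each of
\begin{equation}\label{eq:three}
\varphi_\lambda(t)-u_\lambda(t),\qquad u_\lambda(t+i/2)-v_\lambda(t),\qquad v_\lambda(t+i/2)-\varphi_{\lambda+\omega}(t)
\end{equation}
has modulus at most $4\sqrt m\,\varepsilon(t)$ for real $t$.

All these functions are finite sums of exponentials $e^{i\nu t}$ with real $\nu$. For such a sum $r$ and real $y$, define
\[
I_y(r)=\pi^{-1/2}\int r(t+iy)\,e^{-t^2}dt=\pi^{-1/2}\int r(t)\,e^{-(t-iy)^2}dt .
\]
Suppose that $|r|\le4\sqrt m\,\varepsilon$ on the real line and that $|y|\le m$. Then \eqref{eq:eps} and Cauchy--Schwarz give $I_y(r)=O_m(\bar D^{1/2})$, because $e^{-2t^2}/\beta(t)$ is integrable. Writing $\approx$ for equality up to such an error, \eqref{eq:three} gives, for $1-m\le y\le0$,
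\[
I_y(\varphi_\lambda)\approx I_y(u_\lambda)\approx I_{y-1/2}(v_\lambda)\approx I_{y-1}(\varphi_{\lambda+\omega}).
\]
Start from an eigenvalue $\lambda$ and $y=0$. After at most $m$ repetitions the index leaves the spectrum of $H$, and the function vanishes. Hence $I_0(\varphi_\lambda)\approx0$ for all $\lambda$. Applying $I_0$ to the difference in \eqref{eq:start} proves \eqref{eq:goal}.
\end{proof}

\subsection{A Schatten Norm Bound}

\begin{lemma}\label{lem:schatten}
Let $W$ be a random linear map between finite-dimensional real Hilbert spaces, and put $\Delta=W^*W-I$ and $\mathsf D=-\E\Delta$. Suppose that $0\preceq\mathsf D\preceq I$, and that for some $C\geq1$ we always have $\langle v,\Delta v\rangle^2\le C^2\langle v,\mathsf Dv\rangle$ for all unit vectors $v$. Then for $q\ge1+2C^2$ and $A\succeq0$,
\begin{equation}
\Tr(\E W^*AW)^q\le(1+\delta)^{q-1}\Tr A^q,\qquad\delta=2C^2\Big(1+\frac1{2C^2}\Big)^{-(q-1)} .
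\end{equation}
\end{lemma}

\begin{proof}
Let $a=1/(q-1)$, $p=1+a$ and $\eta=1/(2C^2)\ge a$. By duality, H\"older's inequality and Jensen's inequality, it suffices to show that $\E\Tr(WYW^*)^p\le1+\delta$ whenever $Y\succ0$ and $\Tr Y^p=1$. The nonzero spectrum of $WYW^*$ is that of $B=Y+Y^{1/2}\Delta Y^{1/2}$.

The function $t^a$ is operator concave, so $B^a$ lies below its tangent at $Y$. Multiply this inequality by $B$ and take the trace. In an eigenbasis of $Y$, with eigenvalues $y_i$, this gives
\begin{equation}\label{eq:taylor}
\Tr B^p\le1+p\Tr[Y^p\Delta]+\sum_{i,j}w_{ij}\Delta_{ij}^2,\qquad w_{ij}=y_iy_j\,\frac{y_i^a-y_j^a}{y_i-y_j},
\end{equation}
where the quotient is a derivative if $y_i=y_j$. If $r=y_i/y_j\ge1$, then
\[
w_{ij}=y_j^p\Big(r^a-1+\frac{r^a-1}{r-1}\Big)\le y_j^p\,(r^a-1+a).
\]
When $r^a\le1+\eta$, this is at most $2\eta y_j^p$. Otherwise it is at most $y_j^pr^a=y_i^p/r\le(1+\eta)^{-1/a}y_i^p$. In all cases,
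\begin{equation}\label{eq:w}
w_{ij}\le2\eta\min(y_i,y_j)^p+(1+\eta)^{-1/a}(y_i^p+y_j^p).
\end{equation}

Let $\Pi_t$ be the spectral projector of $Y^p$ for $(t,\infty)$. Applying the hypothesis to an eigenbasis of $\Pi_t\Delta\Pi_t$ within the range of $\Pi_t$ gives $\Tr(\Pi_t\Delta\Pi_t)^2\le C^2\Tr[\Pi_t\mathsf D]$. Integrating over $t>0$,
\[
\sum_{i,j}\min(y_i,y_j)^p\Delta_{ij}^2\le C^2\Tr[Y^p\mathsf D].
\]
Also $\sum_{i,j}(y_i^p+y_j^p)\Delta_{ij}^2=2\Tr[Y^p\Delta^2]\le2C^2$, since $\|\Delta\|_\infty\le C$. Inserting these bounds into \eqref{eq:taylor} and \eqref{eq:w} gives $\E\Tr B^p\le1-(p-1)\Tr[Y^p\mathsf D]+\delta\le1+\delta$.
\end{proof}

\subsection{Combining the Bounds}

We may assume that every feature is uploaded. By continuity, we may also replace the initial state by a nearby state of full rank. Let $\rho_j(s_{\le j})$ be the state after $j$ uploads, and let $\sigma_j=(\E\rho_j)^{1/2}\succ0$. Equip the Hermitian matrices with the inner product $\langle O,O'\rangle_j=\Tr[\sigma_jO\sigma_jO']$. Define a map $T_j$ from this space to $L^2([0,1]^j)$ by
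\[
(T_jO)(s_{\le j})=\Tr[\rho_j(s_{\le j})\,O],
\]
and let $A_j=T_j^*T_j$. The singular values of $T_j$ are a form of quantum maximal correlation spectrum (compare Ref.~\cite{Beigi}). Since $T_0O=\langle I,O\rangle_0$ and $\langle I,I\rangle_0=1$, we have $\Tr A_0^q=1$.

Let $U$ be the unitary applied just before the $j$th upload. Define $W_xO=U^\dagger e^{ixH}Oe^{-ixH}U$, as a map from the $j$th inner product space to the $(j-1)$th. Then $A_j=\E_xW_x^*A_{j-1}W_x$. With $\rho=U\sigma_{j-1}^2U^\dagger$, we have
\[
\langle W_xO,W_xO\rangle_{j-1}=F(\rho_x),\qquad\langle O,O\rangle_j=F(\rho').
\]
Thus Lemma~\ref{lem:unc} supplies the hypotheses of Lemma~\ref{lem:schatten}. Choose $q=O(C^2\log(Cd))$ so that $q\ge1+2C^2$ and $dq\delta\le1$. Then $\Tr A_j^q\le e$ for all $j$, so the $(\chi+1)$th largest eigenvalue of $A_j$ is at most $(e/\chi)^{1/q}$.

For fixed $s_{>j}$, the function $f(\cdot,s_{>j})$ equals $T_jO'$, where $O'$ is the observable evolved back through the rest of the circuit. It satisfies $\langle O',O'\rangle_j\le\Tr[\sigma_j^2O'^2]\le1$. Projecting onto the top $\chi$ left singular functions of $T_j$ shows that $f$ is within squared distance $(e/\chi)^{1/q}$ of a function of rank $\chi$ across cut $j$.

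Finally, $f$ lies in a tensor product of finite-dimensional spaces of trigonometric polynomials. The TT-SVD theorem~\cite{Oseledets} gives an MPS of bond dimension $\chi$ whose squared error is at most the sum, over all cuts, of the best rank-$\chi$ squared errors. This proves Theorem~\ref{thm:one}. \qed

\section{Proof of Theorem~\ref{thm:rl}}\label{app:rl}

\subsection{One Upload}

Divide each axis into $B$ equal intervals. Let $\mathcal M_\chi$ be the set of MPSs of bond dimension $\chi$ that are constant on the resulting cells. The next lemma combines the paired queries of Kushilevitz and Mansour~\cite{KM} with the improper MPS learner of Bakshi et al.~\cite{Bakshi}.

\begin{lemma}[$\mathsf{Sketch}$]\label{lem:sketch}
Suppose that for any $s$ one can sample a random variable in $[-1,1]$ with mean $g(s)$. In time $\mathrm{poly}(d,B,\chi,1/\theta)\log(1/\delta)$, one can compute $\tilde g\in\mathcal M_{\chi'}$, with $\chi'=\lceil12d^2\chi/\theta^2\rceil$, such that with probability at least $1-\delta$,
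\begin{equation}
\|\tilde g\|_2\le\|g\|_2+\theta,\qquad|\langle g-\tilde g,h\rangle|\le\theta\|h\|_2\quad\text{for all }h\in\mathcal M_\chi .
\end{equation}
\end{lemma}

\begin{proof}
By querying random points within cells, we may replace $g$ by its cell average. Let $\mathcal V$ be the space of step functions on one axis, and put $\vartheta=\theta^2/(12d^2\chi)$. Starting from $\mathcal S_0=\mathbb R$, we construct subspaces $\mathcal S_j\subseteq\mathcal S_{j-1}\otimes\mathcal V$ with explicit orthonormal bases.

On $\mathcal S_{j-1}\otimes\mathcal V$, consider the form
\[
\Gamma(u,v)=\E[u(x)g(x,y)g(x',y)v(x')],
\]
where $x,x'\in[0,1]^j$ and $y\in[0,1]^{d-j}$ are independent. It is positive semidefinite, with trace at most one. For unit vectors $u$ and $v$, two queries give an unbiased estimate with second moment at most one. Using medians of means, estimate $\Gamma$ to within $\vartheta$ in operator norm. Let $\mathcal S_j$ be spanned by the eigenvectors of the estimate with eigenvalue above $2\vartheta$. Then $\dim\mathcal S_j\le1/\vartheta$, and $\Gamma\le3\vartheta$ on the orthogonal complement.

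Let $\Pi_j$ project the first $j$ variables onto $\mathcal S_j$. Across cut $j$, the function $(\Pi_{j-1}-\Pi_j)g$ has operator norm at most $\sqrt{3\vartheta}$, while $h$ has trace norm at most $\sqrt\chi\,\|h\|_2$. Summing over $j$ gives $|\langle g-\Pi_dg,h\rangle|\le\theta\|h\|_2/2$. To obtain $\tilde g$, estimate the coefficients of $\Pi_dg$ in the basis of $\mathcal S_d$ to total error $\theta/2$.
\end{proof}

We now analyze Algorithm~\ref{alg}, which uses approximate subgradients in the manner of Ref.~\cite{GKK}. Take $\theta=\epsilon^2$ and $B=\lceil2d\|H\|_\infty/\theta\rceil$, and divide the failure probability among all calls to $\mathsf{Sketch}$.

Fix an action $a$ and a one-upload model $f$. Since $|\partial_jf|\le2\|H\|_\infty$, averaging over cells changes $f$ by at most $\theta$. Averaging the MPS from Theorem~\ref{thm:one} therefore gives an element of $\mathcal M_\chi$ within distance $2\theta$ of $f$. It follows that every sketch preserves the inner product with $f$ up to $O(\theta)$.

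Let $\Lambda(h)=\E|h(s)-Y_a(s)|$. This functional is convex, it is within $\epsilon$ of $\|h-Q^*(\cdot,a)\|_1$, and $g_t$ is a subgradient at $h_t$. Since $h_t\in\mathcal M_{\chi'}$ and $\|h_t\|_2,\|\tilde g_t\|_2\le2$,
\[
\Lambda(h_t)-\Lambda(f)\le\langle g_t,h_t-f\rangle\le\langle\tilde g_t,h_t-f\rangle+O(\theta).
\]
Expanding the square, and using that clipping cannot increase the distance to $f$,
\[
\|h_{t+1}-f\|_2^2\le\|u_t-f\|_2^2+O(\theta)\le\|h_t-f\|_2^2-2\epsilon\langle\tilde g_t,h_t-f\rangle+O(\epsilon^2).
\]
Summing over $t$ and using convexity gives $\Lambda(\hat Q(\cdot,a))\le\Lambda(f)+O(\epsilon)$. Averaging over $a$ and rescaling $\epsilon$ proves the loss bound. The running time is polynomial in $|\cA|$, in $\chi=(d/\epsilon)^{O(\log d)}$ and in the cost of sparse sampling, as claimed.

For the greedy policy, the gap $\max_aQ^*(s,a)-Q^*(s,\pi(s))$ is at most $\sum_a|\hat Q(s,a)-Q^*(s,a)|$. The difference $Q^*-Q^\pi$ is the expected discounted sum of these gaps at times $t\ge1$. At each such time the state has density at most $p_{\max}$, so the expected gap is at most $p_{\max}|\cA|\cL(\hat Q)$. Summing the geometric series completes the first part.

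\subsection{Two Uploads}

Let $f$ be the model from Theorem~\ref{thm:two} for $g=g_k$, and let $\cA=\{\pm1\}$. Let the next state always be uniform, and let the reward be $r(s,a)=(1-\gamma)\xi af(s)$, where $\xi\in\{\pm1\}$ is unknown. Writing $\bar\pi(s)$ for the mean action of a policy,
\begin{equation}
Q^*(s,a)=r(s,a)+\gamma\E|f|,\qquad\cL(Q^\pi)=\gamma\big(\E|f|-\xi\,\E[\bar\pi f]\big).
\end{equation}
Thus $Q^*$ is realized by the circuit for $f$ with the observable $(1-\gamma)\xi aZ+\gamma\E|f|\,I$, which has norm at most one. The Bellman operator maps every bounded function to $r$ plus a constant, so the closure condition of Ref.~\cite{RJSS} holds.

We have $\E|f|=1-o(1)$. Bob takes one uniform sample and runs the circuit once at its state, obtaining $o\in\{\pm1\}$. Then $\sgn(a\,r\,o)=\xi$ with probability $1-o(1)$. Afterwards, in each state he runs the circuit and plays $\xi o$. This policy has loss $\gamma(\E|f|-\E f^2)=o(1)$.

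Now consider a classical circuit of size $2^{O(d^{\alpha/20})}$, possibly randomized, which reads binary digits of $s$. We claim that it agrees with $g(b(s))$ with probability at most $2/3+o(1)$. For each block $i$ and each $v\in\{0,1\}$, sample the features of that block conditioned on $b_i=v$. On input $u\in\{0,1\}^k$, give the circuit the samples selected by $u$, together with random values for the unused features. By averaging, all the randomness can be fixed without lowering the agreement with $g(u)$. The result is a circuit on $k$ bits of size below $2^{k^\alpha}$. As $b(s)$ is nearly uniform, Assumption~\ref{ass:hard} proves the claim.

For a classical policy, this gives $\xi\,\E[\bar\pi f]\le1/3+o(1)$, and so $\cL(Q^\pi)\ge\gamma/2$. For a classical $\hat Q$, let
\[
h(s)=\xi\,\frac{\hat Q(s,1)-\hat Q(s,-1)}{2(1-\gamma)},
\]
so that $\E|h-f|\le\cL(\hat Q)/(1-\gamma)$. The sign of $h$ differs from $g(b(s))$ with probability at least $1/3-o(1)$. Hence $\E|h-f|\ge1/3-o(1)$, and $\cL(\hat Q)\ge(1-\gamma)/4$ for large $d$. \qed

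\end{document}
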